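# Nearly Equal Bases, Convexity, and Matroid Intersection

Claude

*Autonomous unpublished manuscript*

## I

Edmonds [4] founds the theory of matroids and polymatroids on one requirement: the bases of any one set, or of any one vector, are all the same size. A polymatroid is not assumed to be convex. That it is a polyhedron, and that it obeys min–max formulas, are consequences. We ask how much of this survives when the bases are only nearly the same size.

Suppose that they differ by at most $k$. For real vectors, we show that the formula for the rank of a vector of sum $s\ge k$ is wrong by at most $k+k\ln(s/k)$, whatever the dimension. The intersection formula is wrong by at most about twice as much. Both leading terms are best possible (Sections II and III).

For sets and fixed $k$, let $\tau$ be the value given by the matroid intersection formula. Its error is $O(\log\tau)$ when one of the two families is a true matroid, and this is best possible for $k\ge4$. When neither is a matroid, the error is $O(\sqrt\tau\log^2\tau)$, which we do not know to be best possible (Sections IV–VIII).

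If instead the bases agree to within a factor $1-\varepsilon$, the intersection and partition formulas hold to within a factor which depends only on $\varepsilon$ and tends to 1 as $\varepsilon\to0$. The best factor we know from earlier work is the one given by the greedy algorithm, about $1/2$.

(1) Let $E$ be a finite set. For $x\in\mathbb R_E^+$, write $x(A)=\sum_{j\in A}x_j$ and $|x|=x(E)$. A *body* is a non-empty compact $P\subset\mathbb R_E^+$ such that $0\le x\le y\in P$ implies $x\in P$. It need not be convex. A *basis* of $a\in\mathbb R_E^+$ is a maximal $x\in P$ with $x\le a$. Put
$$r(a)=\max\{|x|:x\in P,\ x\le a\},\qquad f(A)=\max\{x(A):x\in P\}.$$

(2) A *system* is a non-empty family $F$ of subsets of $E$, closed under taking subsets. A *basis* of $A\subseteq E$ is a maximal subset of $A$ belonging to $F$. Both $r(A)$ and $f(A)$ denote the largest cardinality of a basis of $A$.

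(3) A body has *spread at most $k$* if $|x|\ge r(a)-k$ for every basis $x$ of every $a$. It has *relative spread at most $\varepsilon$* if always $|x|\ge(1-\varepsilon)r(a)$; here $0<\varepsilon\le1$. The same definitions apply to systems. Spread zero gives the polymatroids and the matroids of [4].

(For systems, relative spread is one minus the rank quotient of Jenkyns [7] and Korte and Hausmann [9]. For the stable sets of a graph, spread is the hereditary independence gap of [5]. Related stability questions are treated for additive set functions in [8], for submodular functions in [2], and for midpoint convexity in [3]. In the last two the error grows with the dimension.)

(4) For two bodies, or two systems, on $E$, let $\nu$ be the largest size of a common member, and let
$$\tau=\min_{S\subseteq E}\,[f_1(S)+f_2(E-S)].$$
Always $\nu\le\tau$. Equality holds when both spreads are zero [4, (68), (69)].

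(5) To *truncate at $t$* is to discard the members of size greater than $t$, where $t$ is an integer in the case of a system. This replaces $f$ by $\min(f,t)$. A basis in the truncation either has size $t$ or was already a basis. Hence truncation does not increase spread, and it turns relative spread at most $\varepsilon$ into spread at most $\varepsilon t$. Truncating both objects of (4) at $\tau$ changes neither $\nu$ nor $\tau$.

(6) **Lemma.** *For two bodies, or two systems, of spread at most $k$, there is an $a\in\mathbb R_E^+$ such that $\tau-2k\le|a|\le\tau$ and $a(A)\le\min[f_1(A),f_2(A)]$ for every $A$.*

Proof: Let $w\in[0,1]^E$ and $S_t=\{j:w_j>t\}$. Extending bases along the chain of sets $S_t$ gives a member $x^1$ of the first object with $x^1(S_t)\ge f_1(S_t)-k$ for all $t$. Likewise there is a member $x^2$ of the second with $x^2(E-S_t)\ge f_2(E-S_t)-k$. Integrating over $0\le t\le1$ gives
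$$w\cdot x^1+(1-w)\cdot x^2\ge\tau-2k.$$
By the minimax theorem, one pair $x^1,x^2$ from the two convex hulls satisfies this for all $w$. Take $a=x^1\wedge x^2$. ∎

(This is the greedy estimate of [7] and [9], followed by duality. It concerns the convex hulls only. Our problem is to find members of the objects themselves.)

## II

(7) **Theorem.** *If the body $P$ has spread at most $k$, and $|a|\ge k>0$, then*
$$0\le\min_{T\subseteq E}\,[f(T)+a(E-T)]-r(a)\le k\Big(1+\ln\frac{|a|}{k}\Big).$$
*If $P$ has relative spread at most $\varepsilon$, the difference is at most $\varepsilon(1+\ln\frac1\varepsilon)|a|$.*

The minimum equals $|a|$ for every point of the polyhedron $\{a\ge0:a(A)\le f(A)\text{ for all }A\}$, which contains $P$. Thus (7) bounds the distance from any point of this polyhedron to $P$. Letting $k\to0$ recovers the theorem that polymatroids are polyhedra [4, (14)].

(8) For the proof, let $\alpha$ exceed every coordinate of every member of $P$. For $T\subseteq E$ and $0\le\theta\le1$, let $b(T,\theta)$ equal $\alpha$ on $T$ and $(1-\theta)a$ elsewhere. Put
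$$G(T,\theta)=r(b(T,\theta))-a(T)-(1-\theta)a(E-T),\qquad g(\theta)=\min_TG(T,\theta).$$
We claim that

(9) $\quad g(\theta')\le g(\theta)+k(\theta'-\theta)/\theta\quad$ for $0<\theta<\theta'\le1$.

Let $T$ attain $g(\theta)$. Take a largest basis $x'$ of $b(T,\theta')$, and extend it to a basis $x$ of $b(T,\theta)$. Let
$$U=\{j\notin T:x_j<(1-\theta)a_j\}.$$
No coordinate of $x$ in $T\cup U$ can be increased within $P$. Hence $x$ is also a basis of $b(T\cup U,\theta)$, whose rank is therefore at most $|x|+k$. It follows that
$$G(T\cup U,\theta)\le G(T,\theta)+k-\theta a(U).$$
By the choice of $T$, we have $a(U)\le k/\theta$.

Outside $T\cup U$ we have $x_j-x'_j\ge(\theta'-\theta)a_j$. Therefore
$$r(b(T,\theta'))=|x'|\le r(b(T,\theta))-(\theta'-\theta)\,a(E-T-U).$$
This says that $G(T,\theta')\le G(T,\theta)+(\theta'-\theta)a(U)$, which proves (9).

Now let $\theta_0=k/|a|$. Then $g(\theta_0)\le G(\emptyset,\theta_0)\le r(a)-|a|+k$. Summing (9) over finer and finer subdivisions of $[\theta_0,1]$ gives
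$$\min_T\,[f(T)-a(T)]=g(1)\le r(a)-|a|+k+k\ln(|a|/k).$$
This is the upper bound in (7), and the lower bound is obvious. For the relative statement, truncate at $|a|$. ∎

(10) **Theorem.** *For two bodies of spread at most $k$, where $\tau\ge k>0$,*
$$\tau-\nu\le2k\big(2+\ln(\tau/k)\big).$$
*For two bodies of relative spread at most $\varepsilon$, we have $\tau-\nu\le2\varepsilon(2+\ln\frac1\varepsilon)\tau$.*

Proof: Take $a$ from (6). By (7), lower it to a member of $P_1$. The new vector still satisfies the inequalities for $f_2$, so (7) lowers it again to a member of $P_2$, and it remains in $P_1$. Each step loses at most $k(1+\ln(\tau/k))$; this is trivial for a vector of sum less than $k$. For the relative statement, truncate at $\tau$. ∎

## III

(11) **Theorem.** *As $n\to\infty$, there are bodies $P\subseteq[0,1]^n$ of spread at most $1+o(1)$ and relative spread at most $(1+o(1))/n$, whose convex hulls contain a point $a$ with*
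$$|a|-r(a)\ge(1-o(1))\ln n.$$

Hence neither bound in (7) can be multiplied by a constant less than 1. The same holds for the first bound in (10): take $P\times B$ and $B\times P$, where $B=\{x:0\le x\le a\}$. Then $2|a|\le\tau\le2n$ and $\nu=2r(a)$.

(12) Let $\delta=1/\ln n$, $u_0=(\ln n)^2/n$, and $\Phi=\ln(\delta/u_0)=(1-o(1))\ln n$. For $x\in[0,1]^n$, write $h=1-x$, and let $M_h(u)$ be the sum of those $h_j$ which are at least $u$. Let $x\in P$ iff
$$M_h(u)\ge\ln(\delta/u)\quad\text{for all }u_0\le u\le\delta.$$
Since $M_h(u)$ is non-decreasing and upper semicontinuous in $h$, the set $P$ is a body.

Every 0–1 vector with $\lceil\Phi\rceil$ zeros is in $P$. Let $a$ be their average. If $x\in P$ and $x\le a$, then
$$|a|-|x|=\sum_j\Big(h_j-\frac{\lceil\Phi\rceil}{n}\Big)\ge M_h(u_0)\Big(1-\frac{\lceil\Phi\rceil}{nu_0}\Big)\ge(1-o(1))\ln n.$$

(13) It remains to bound the spread. Let $x=1-h$ be a basis of $b$. We may assume $b\le1$ and $x\ne b$; put $g=1-b$. Among the indices with $h_i>g_i$, choose one with $h_i$ least.

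Lowering $h_i$ by a small $\eta>0$ violates (12) at some $u\le h_i$. It lowers $M_h(u)$ either by $\eta$, or by $h_i<u+\eta$. Hence $M_h(u)<\ln(\delta/u)+\delta+\eta$. On $L=\{j:h_j<u\}$ we have $h=g$, so
$$|h|<g(L)+\ln(\delta/u)+\delta+\eta.$$
On the other hand, if $h'\ge g$ and $1-h'\in P$, then
$$|h'|-g(L)\ge\sum_j\max(h'_j-u,0)=\int_u^\infty M_{h'}(v)\frac{u}{v^2}\,dv\ge\int_u^\delta\frac{u}{v^2}\ln\frac\delta v\,dv\ge\ln\frac\delta u-1.$$
Thus the spread is at most $1+\delta$. Since $g(L)\le n\delta$, we also have $|x|=n-o(n)$, which bounds the relative spread. This proves (11). ∎

## IV

We turn to systems. The proof of (7) shrinks every coordinate a little at a time, which cannot be done to a set. From here on, $\log$ is to base 2, and $C$ and the implied constants are absolute.

(14) **Theorem.** *Let $F_1$ and $F_2$ be systems of spread at most $k$, where $k$ is a positive integer, and put $\lambda=\log(2+\tau/k)$.*

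(*a*) *If $F_2$ is a matroid, then $\tau-\nu\le Ck\lambda\cdot\min[\lambda,\log(2+k)]^2$.*

(*b*) *In every case, $\tau-\nu\le C\sqrt{k\tau}\,\lambda^2$.*

(15) **Theorem.** Corollary to (14). *Two systems of relative spread at most $\varepsilon$ satisfy*
$$\nu\ge\big(1-C\sqrt\varepsilon\log^2(2/\varepsilon)\big)\tau.$$
*If one of them is a matroid, then $\nu\ge(1-C\varepsilon\log^3(2/\varepsilon))\tau$.*

Proof: Truncate at $\tau$ and take $k=\lfloor\varepsilon\tau\rfloor$. If $k=0$, the truncations are matroids and $\nu=\tau$. Otherwise $\tau/k\le2/\varepsilon$, and (14) applies. ∎

(16) **Theorem.** Corollary to (15). *For any finite family of systems $F_i$ on $E$, each of relative spread at most $\varepsilon$, there are sets $J_i\in F_i$ with*
$$\Big|\bigcup_iJ_i\Big|\ge\big(1-C\varepsilon\log^3(2/\varepsilon)\big)\min_{A\subseteq E}\Big[|E-A|+\sum_ir_i(A)\Big].$$

Proof: As in [4, (106)], place the $F_i$ on disjoint copies of $E$. Their direct sum has relative spread at most $\varepsilon$. Intersect it with the matroid which allows one copy of each element. The displayed minimum is then $\tau$. ∎

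(Aharoni and Berger [1] extend the intersection theorem to a matroid and a system whose restrictions are highly connected, in the topological sense. Small spread does not supply connectivity close to the rank. If $E$ consists of $m\ge2$ disjoint pairs, the sets which miss some pair form a system of spread 1 and rank $2m-2$, with the homotopy type of an $(m-2)$-sphere.)

(17) We shall use the greedy bound $\tau\le2\nu+2k$. To see it, take a largest common member $J$, and let $S=J\cup\{j:J\cup\{j\}\notin F_1\}$. Then $J$ is an $F_1$-basis of $S$ and an $F_2$-basis of $J\cup(E-S)$.

The proof of (14) occupies the next three sections. We find a set $S$ such that little is gained by exempting $S$ from $F_2$, and little by exempting $E-S$ from $F_1$. One of the two exemptions then reduces the problem to about half its size.

## V

A *pair* is a $Y=(Y_1,Y_2)$ with $Y_i\in F_i$. Let $\partial Y$ be the incidence vector of $Y_1$ minus that of $Y_2$.

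(18) **Lemma.** *Let $F_1$ and $F_2$ have spreads at most the integers $k$ and $k_2$. Given a starting pair $Y$ and a target pair $Z$, put $s=\lfloor\sqrt{k_2|Z_1|}\rfloor$. There is a pair $W$ with*
$$\partial Y\le\partial W\le\partial Y\vee\partial Z,\qquad|W_1|\ge|Z_1|-k-s,\qquad|W_2|\ge|Y_2|-s.$$

Proof: Start with $W=Y$, and repeat the following while $|W_1|<|Z_1|-k-s$.

Extend $W_1$ to a basis $W_1\cup H$ of $W_1\cup Z_1$, where $H\subseteq Z_1-W_1$. Then $|H|\ge s+1$. Put $H'=H\cap(Z_2-W_2)$. Extend $(W_2\cap Z_2)\cup H'$, which is a subset of $Z_2$, to an $F_2$-basis $W_2'$ of $W_2\cup H'$. Then $|W_2'|\ge|W_2|-k_2$. Let $K=W_2-W_2'$, and replace $W$ by
$$\big((W_1\cup H)-(K-Z_1),\ W_2'\big).$$

On $H'$ the vector $\partial W$ remains zero. The set $K$ misses $Z_2$. Thus on $K-Z_1$ the old value of $\partial W$ is at most 0 and the new value is $0=\partial Z$, while on $K\cap Z_1$ the value rises and $\partial Z=1$. On the rest of $H$ it rises either to $0\le\partial Z$ or to $1=\partial Z$. So the bounds on $\partial W$ are preserved.

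Each round increases $|W_1\cap Z_1|$ by at least $s+1$. The total loss in $|W_2|$ is therefore at most $k_2|Z_1|/(s+1)<s+1$. ∎

(For matroids this is the familiar exchange argument for induced matroids and sums; compare Nash-Williams [11]. Working in batches limits the damage when $k_2>0$.)

(19) Truncate the systems of (14) at $\tau$. Put $d=k$ in case (a), and $d=k+\lfloor\sqrt{k\tau}\rfloor$ in case (b). The gains from exempting a set $Q$ are
$$\rho_1(Q)=\max\{|Y|:Y\in F_1,\ Y-Q\in F_2\}-\nu,$$
$$\rho_2(Q)=\max\{|Y|:Y\in F_2,\ Y-Q\in F_1\}-\nu.$$

(20) **Lemma.** *For $i=1,2$:*

(*a*) *$\rho_i(\emptyset)=0$, and adding one element increases $\rho_i$ by 0 or 1.*

(*b*) *For $A\subseteq Q$ there is a $B\subseteq Q-A$ with $\rho_i(A\cup B)\ge\rho_i(Q)-d$ and $|B|\le\rho_i(Q)-\rho_i(A)+d$.*

(*c*) *$\rho_1(X)+\rho_2(X)\le|X|+2d$ for every $X$.*

Proof: Part (a) is immediate. For (b), let $Y$ attain $\rho_i(A)$, let $Z$ attain $\rho_i(Q)$, and put $Q'=Q-A$. Replace the other system, $F_{3-i}$, by $\{J:J-A\in F_{3-i}\}$. This does not increase its spread.

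For $i=1$, apply (18) with start $(Y,Y)$ and target $(Z,Z-Q')$. For $i=2$, apply it with start $(Z-Q',Z)$ and target $(Y,Y)$. In either case $W_{3-i}\subseteq W_i$, the difference $B$ lies in $Q'$, and
$$|W_i|\ge|Z|-d,\qquad|W_{3-i}|\ge|Y|-d.$$
Moreover $|W_i|\le\nu+\rho_i(A\cup B)\le|Z|$. These inequalities give (b).

For (c), let $Z$ attain $\rho_1(X)$ and let $Y$ attain $\rho_2(X)$. Apply (18) with start $(Y-X,Y)$ and target $(Z,Z-X)$. The sets $W_1$ and $W_2$ agree outside $X$, so
$$2\nu\ge2|W_1\cap W_2|\ge|Z|+|Y|-2d-|X|.\qquad∎$$

## VI

(21) **Lemma.** *Let $\rho_1,\rho_2$ be any functions satisfying* (20), *where $d$ is a positive integer and $|E|=n$. There is an $S\subseteq E$ with*
$$\rho_1(S)+\rho_2(E-S)\le Cd\log^2\big(2+\min(d,n/d)\big).$$

If there were no such $S$, we could find two random sets with the same marginals, one of large $\rho_1$ and one of large $\rho_2$. We shall mix copies of each until the two distributions nearly coincide, contradicting (20c). (Mixing by repeated halving is suggested by the recombination process studied in [12].)

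(22) First, let $Q'$ be a random subset of $Q$ which contains each element of $Q$ with probability at least $p$. Then for every $A$,
$$\mathbf E\rho_i(A\cup Q')-\rho_i(A)\ge p\,[\rho_i(A\cup Q)-\rho_i(A)]-2d.$$
Indeed, take $B$ from (20b) for $A\subseteq A\cup Q$, and use $\rho_i(A\cup Q')\ge\rho_i(A\cup B)-|B-Q'|$.

(23) Let $t\ge0$ be the least integer for which $N=2^t$ and $D=45(t+1)^2d$ satisfy
$$\min\big(D^2/N,\ \sqrt{2nD/N}\big)\le d.$$
Then $t+1=O(\log(2+\min(d,n/d)))$. It suffices to derive a contradiction from the assumption that $\rho_1(S)+\rho_2(E-S)\ge2(D+d)$ for all $S$.

Call $B$ *$i$-good* if $|B|\le D$ and $\rho_i(B)\ge|B|-2d$. By (20a), the latter inequality passes to subsets. By (20b), every $Q$ with $\rho_i(Q)\ge D+d$ contains an $i$-good set of size $D$.

Given $w\in[0,1]^E$, apply this to $S=\{j:w_j\ge1/2\}$ or to its complement. We obtain $i$-good sets $B_i$, one of them empty, with $w(B_1)+(1-w)(B_2)\ge D/2$. By the minimax theorem there are random $i$-good sets $B_i$ whose vectors of marginal probabilities satisfy $|x^1\wedge x^2|\ge D/2$. Deleting elements at random, we may suppose that both have the marginal vector $x=x^1\wedge x^2$. Thus $D/2\le|x|\le D$.

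(24) Put $p=1/(t+1)$ and $\sigma=p|x|$. For $0\le s\le t$, take $2^s$ independent copies of $B_i$, and retain each element of each copy independently with probability $p2^{-s}$. Let $R^i_s$ be the union of what is retained. Then $\mathbf E|R_s^i|\le\sigma$. We claim that, for every $A$,
$$\mathbf E\rho_i(A\cup R^i_s)-\rho_i(A)\ge\gamma_s-p\rho_i(A),\quad\text{where }\gamma_s=\sigma-\frac{sp\sigma}4-4(s+1)d.$$

For $s=0$ this follows from (22), since $\mathbf E\rho_i(B_i)\ge|x|-2d$. Next, $R^i_{s+1}$ is distributed as $R'\cup R''$, where $R'$ and $R''$ come from independent copies of $R_s^i$ by keeping each retained occurrence with probability $1/2$. By (22) and induction, adding $R'$ to $A$ gains in expectation at least
$$\tfrac12[\gamma_s-p\rho_i(A)]-2d.$$
Since $\mathbf E\rho_i(A\cup R')\le\rho_i(A)+\sigma/2$, adding $R''$ then gains in expectation at least
$$\tfrac12[\gamma_s-p\rho_i(A)-p\sigma/2]-2d.$$
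The sum is $\gamma_{s+1}-p\rho_i(A)$, as claimed. Writing $R^i=R^i_t$, we conclude that
$$\mathbf E\rho_i(R^i)\ge3\sigma/4-4(t+1)d.$$

(25) The sets $R^1$ and $R^2$ can be coupled so that $\mathbf E|R^1-R^2|\le d$. There is one coupling for each term of the minimum in (23). Put $u=p/N$.

For the first, let $V^i$ be one of the $N$ thinned copies of $B_i$. It has expected size $u|x|$, and it equals $\{j\}$ with probability at least $ux_j(1-uD)$. Couple $V^1$ and $V^2$ so that, for each $j$, both equal $\{j\}$ with at least this probability. Then $\mathbf E|V^1-V^2|\le u^2D|x|$. Doing this independently for the $N$ copies gives $\mathbf E|R^1-R^2|\le D^2/N$.

For the second, choose all $2N$ copies independently, and let $n^i_j$ count the copies of $B_i$ which contain $j$. Given these counts, $R^i$ contains the elements independently, with probabilities $1-(1-u)^{n^i_j}$. Both $n_j^1$ and $n_j^2$ are binomial with parameters $N$ and $x_j$. Coupling element by element gives
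$$\mathbf E|R^1-R^2|\le u\sum_j\mathbf E|n_j^1-n_j^2|\le\frac1N\sum_j\sqrt{2Nx_j}\le\sqrt{2nD/N}.$$

Now apply (20c) to $X=R^2$. By (20a), (24) and (25),
$$\sigma+2d\ge3\sigma/2-8(t+1)d-d.$$
Hence $\sigma\le22(t+1)d$, and $D\le2(t+1)\sigma\le44(t+1)^2d$. This contradiction proves (21). ∎

## VII

(26) **Lemma.** *In the situation of* (19), *suppose that $\rho_1(S)+\rho_2(E-S)\le\Delta$. Then there are systems $F_1',F_2'$ on a subset of $E$, each $F_i'$ of spread no greater than that of $F_i$, for which*
$$\tau-\nu\le\tau'-\nu'+\Delta+k\qquad\text{and}\qquad\nu'\le\nu/2+\Delta.$$

Proof: One of $r_1(S)$ and $r_2(E-S)$ is at least $\tau/2\ge\nu/2$. The two cases are alike, so suppose it is the first. Let $I$ be a largest $F_1$-basis of $S$. On $E-S$, let $F_1'=\{J:I\cup J\in F_1\}$, and let $F_2'$ be the restriction of $F_2$.

If $J$ is an $F_1'$-basis of $A$, then $I\cup J$ is an $F_1$-basis of $S\cup A$. This bounds the spread of $F_1'$. It also gives $r_1(S\cup A)\le|I|+r_1'(A)+k$, and hence $\tau\le|I|+\tau'+k$. By the definition of $\rho_1$, we have $|I|+\nu'\le\nu+\Delta$. Both assertions follow. ∎

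The next lemma removes the dependence of (21) on $n$.

(27) **Lemma.** *If two systems have spread at most $k$, and $q=\tau/k>8$, then their restrictions to some set of at most $2q^3\tau$ elements have $\tau'\ge\tau-8k$.*

Proof: Truncate at $\tau$, and take $a$ from (6). Put $m=\lceil q^3\rceil$, and draw $M=m\tau$ independent samples from the distribution $a/|a|$. Let $y(S)$ be $|a|/M$ times the number of samples in $S$.

Fix $i$ and at most $\tau$ positions in the sample, and condition on their values. Suppose these values form a set $I\in F_i$. Let $\bar I=I\cup\{j:I\cup\{j\}\notin F_i\}$. Since $I$ is a basis of $\bar I$, we have $a(\bar I)\le|I|+k$.

Hoeffding's inequality [6] says that a sum of at most $M$ independent 0–1 variables exceeds its mean by $v$ with probability at most $\exp(-2v^2/M)$. Apply it to the other positions, with $v=M/q$. Except with probability $\exp(-2q\tau)$,
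$$y(\bar I)\le|I|+k+|a|/q+|a|/m\le|I|+3k.$$
There are at most $2(3m)^\tau\le(12q^3)^\tau<\exp(2q\tau)$ choices of $i$ and of the positions. So some sample satisfies all these inequalities.

For that sample, let $S$ be any set of sampled elements and $I$ an $F_i$-basis of $S$. Then $S\subseteq\bar I$, so $r_i(S)\ge y(S)-3k$. Restricting to the sampled elements therefore gives $\tau'\ge|a|-6k\ge\tau-8k$. ∎

(Counting positions in the sample, rather than subsets of $E$, is the compression argument of Littlestone and Warmuth [10].)

(28) We now prove (14). It is trivial for $\tau\le8k$. Otherwise, by (27), we may assume at a cost of $8k$ that $\log(2+|E|/k)=O(\lambda)$. We then repeatedly truncate and apply (21) and (26). Let $\nu_h$ be the value of $\nu$ after $h$ rounds.

In case (a), every round has $d=k$. So one value
$$\Delta=O\big(k\min[\lambda,\log(2+k)]^2\big)$$
serves throughout, and $\nu_h\le2^{-h}\tau+2\Delta$. After $\lceil\lambda\rceil$ rounds, (17) bounds the remaining error by $2\Delta+3k$. Each round has cost at most $\Delta+k$. This proves (a).

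In case (b), as long as $\nu_h\ge k$, (17) gives $k\le d=O(\sqrt{k\nu_h})$. So we may take $\Delta=c\lambda^2\sqrt{k\nu_h}$, for an absolute constant $c\ge1$. Continue while $\nu_h>64c^2k\lambda^4$. Then $\nu_{h+1}\le3\nu_h/4$, and the costs are bounded by a geometric series with sum $O(\lambda^2\sqrt{k\tau})$. At the end,
$$\nu_h\le\min(\tau,64c^2k\lambda^4)\le8c\lambda^2\sqrt{k\tau},$$
and (17) bounds the remaining error by $\nu_h+2k$. This proves (b). ∎

## VIII

(29) **Theorem.** *For every $n\ge2$ there are a system $F_1$, of spread at most 4 and relative spread $O(1/n)$, and a partition matroid $F_2$, such that*
$$2n-1\le\tau\le2n\qquad\text{and}\qquad\nu\le2n-\log_4(n+1).$$

Direct sums of $\lfloor k/4\rfloor$ copies give errors of order $k\log(\tau/k)$. Thus (14a) has the right order in $\tau$ for every fixed $k\ge4$. Also, the relative errors in (15) cannot be reduced below order $\varepsilon\log(1/\varepsilon)$.

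(30) Let $E$ be the disjoint union of a set $E_0$ of size $n$ and pairs $E_1,\dots,E_n$. For $I\subseteq E$, put $x_j=|I\cap E_j|$ and
$$z(q)=n-x_0+|\{1\le j\le q:x_j=0\}|,\qquad w(l)=|\{1\le j\le l:x_j=2\}|.$$
Thus $x_0+\dots+x_q=n+q-z(q)+w(q)$. Put $\varphi(t)=\log_4(1+t)$. Let $I\in F_1$ iff
$$s(l,q)=z(q)-w(l)-\varphi(q-l)\ge0\quad\text{for all }0\le l\le q\le n.$$
Let $I\in F_2$ iff $x_j\le1$ for all $j\ge1$.

A common member has size $2n-z(n)\le2n-\varphi(n)$. The sets $E_0\cup E_2\cup E_4\cup\cdots$ and $E_0\cup E_3\cup E_5\cup\cdots$ satisfy $z(q)-w(l)\ge(q-l)/2$, so both are in $F_1$. The average of their incidence vectors satisfies the rank inequalities of both systems and has sum $2n-1$. Hence $2n-1\le\tau\le r_2(E)=2n$.

(31) To bound the spread, let $I\ne A$ be an $F_1$-basis of $A$. Call $(l,q)$ *tight* if $s(l,q)<1$. Tight pairs exist, since adding an element lowers each $s(l,q)$ by at most 1. Let $l^*$ and $q^*$ be the largest first and second entries of tight pairs. For $j\ge1$, the set $A-I$ can meet $E_j$ only if $j\le l^*$, or if $j\le q^*$ and $x_j=0$.

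Take tight pairs $(l^*,q')$ and $(l',q^*)$. Then $l'\le l^*\le q'\le q^*$, and the concavity of $\varphi$ gives
$$s(l^*,q^*)+s(l',q')\le s(l^*,q')+s(l',q^*)<2.$$
Put $t=q^*-l^*$ and $m=\lfloor(l^*+q^*)/2\rfloor$. Both $\varphi(m-l^*)$ and $\varphi(q^*-m)$ are at least $\varphi(t)-\frac12$. Comparing $s(l^*,q^*)<2$ with $s(l^*,m)\ge0$ gives $z(q^*)-z(m)\le2$. So $A-I$ meets at most two of the $E_j$ with $j>m$, and none with $j>q^*$.

Let $I'\subseteq A$ be any member of $F_1$, with functions $z'$ and $w'$. Then
$$w'(q^*)-w'(m)\le w(q^*)-w(l^*)+2,$$
and therefore
$$\begin{aligned}|I'|-|I|&\le[w'(q^*)-z'(q^*)]-[w(q^*)-z(q^*)]\\&\le[w'(m)-z'(q^*)]+[z(q^*)-w(l^*)]+2\\&<-\varphi(q^*-m)+\varphi(t)+4\le\tfrac92.\end{aligned}$$
Thus the spread is at most 4. Finally, $|I|\ge n-z(q^*)+w(l^*)>n-\varphi(n)-2$, so the relative spread is $O(1/n)$. This proves (29). ∎

## IX

(32) Three questions remain. We do not know whether the factor $\min[\lambda,\log(2+k)]^2$ in (14a) can be omitted. For two systems of fixed spread $k\ge4$, we have placed the worst error only between orders $\log\tau$ and $\sqrt\tau\log^2\tau$. And the proof of (14) uses optimal sets which it does not construct, so it does not provide a good algorithm like that of [4, (48)].
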